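\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
\Large\textbf{Two-Sided Relative Perturbation Bounds and Stability Criteria for Nonstationary Queues with Balking, Comparable Catastrophes and Repairs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper we determine how relative errors of size $\eps$ in the intensities affect a nonstationary Markovian queue, uniformly in time. Customers arrive and leave one at a time. The arrival intensity is nonincreasing, and the departure intensity nondecreasing, in the queue length. The dependence on time is arbitrary and ergodicity is not assumed. Let the queue start from a fixed state, and let $\sigma$ be the supremum of the standard deviation of its length. If $\sigma>1$, the worst error in total variation equals $\min\{1,\eps\sigma\}$ up to absolute constants. The queue is stable under such errors if and only if its variance is bounded. We also obtain a stability criterion in the presence of repairs and of catastrophes whose intensities in different states are comparable, together with the exact order of the error taken over all initial states. The upper bounds rest on an entrywise estimate for general nonexplosive birth-death processes, in terms of the isoperimetric constants of their distributions.
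\end{abstract}

\section{\textit{Introduction}}

The intensities of a real queueing system change with time and are known only approximately. A computed characteristic is useful only if small errors in the intensities cannot accumulate over a long period. One would therefore like to know exactly which systems have this stability property, and how large the error can be.

We answer these questions for relative errors and for birth-death queues whose arrival intensity does not increase, and whose departure intensity does not decrease, with the queue length. This class allows balking, several servers, reneging and finite waiting rooms, with arbitrary locally integrable dependence on time. For a fixed initial state, the sensitivity of such a queue is the largest standard deviation of its length, up to absolute constants, as soon as that deviation exceeds one (Theorem~3). We then add repairs, and catastrophes whose intensities in different states differ by at most a constant factor, and find a necessary and sufficient condition for stability (Theorems~4 and~5). For the $M_t/M_t/1$ queue with threshold balking of Zeifman, Satin, Kovalev and Ammar \cite{ZSKA}, the condition for stability uniformly in the initial state is explicit in the intensities (Corollary~3).

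The established way to bound perturbations is to estimate the rate of convergence first. Mitrophanov \cite{Mit} did this for homogeneous chains, and Lin and Liu \cite{LL} recently treated weaker norms. Nonstationary queues with catastrophes were studied in this way in \cite{ZK,ZSKA}, and the method is reviewed in \cite{ZKS}. It gives sufficient conditions and upper bounds. As observed in \cite{ZKS}, the size of a perturbation gives no lower bound on its effect. Our lower bounds concern the worst perturbation of a given size.

Bounds that do not involve the rate of convergence are known for stationary distributions. O'Cinneide \cite{OC} showed that, for a finite homogeneous chain, the effect of relative errors is controlled by the number of states alone; see also \cite{TVW}. Example~3 below shows that this fails for time-dependent intensities, even with three states. Related stability problems for inhomogeneous chains are discussed in \cite{SZ}. On a finite time interval, sensitivity can be estimated by the relative entropy of paths \cite{AKP}, which grows with the number of transitions, or described by fluctuation-response relations \cite{AE,VVBS}. To our knowledge, neither a stability criterion nor matching uniform-in-time bounds were known for the queues considered here.

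Our proofs use several earlier ideas. Theorem~1 uses the dual process of Siegmund \cite{Sie}. Its conclusion resembles Bobkov's comparison of the isoperimetric constant with the variance for log-concave laws \cite{Bob}, although our distributions need not be unimodal. The functional in the proof of Theorem~2 is a weighted version of the sum of pairwise distances that Braverman, Rao, Raz and Yehudayoff \cite{BRRY} used for regular branching programs. Example~3 adapts the ``tribes'' construction known from the coin problem \cite{BV}.

Section~2 describes the model. Section~3 bounds the state probabilities from below in terms of the variance. Section~4 contains the perturbation bounds and the stability criteria, and Section~5 gives examples.

\section{\textit{Model Description and Basic Notions}}

The process $X(t)$ has the states $0,1,2,\dots$, which count the customers, and a repair state. In state $n$ a customer joins with intensity $\lambda_n(t)$, a customer leaves with intensity $\mu_n(t)$, and a catastrophe occurs with intensity $\gamma_n(t)$. A catastrophe removes all customers and starts a repair, which ends with intensity $\eta(t)$. All intensities are nonnegative and locally integrable. If $r(t)$ is the probability of the repair state, the forward Kolmogorov system is
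\begin{equation}
\begin{aligned}
r'&=-\eta r+\textstyle\sum_{n\ge0}\gamma_np_n,\\
p_0'&=\eta r-(\lambda_0+\gamma_0)p_0+\mu_1p_1,\\
p_n'&=\lambda_{n-1}p_{n-1}-(\lambda_n+\mu_n+\gamma_n)p_n+\mu_{n+1}p_{n+1},\qquad n\ge1 .
\end{aligned}
\end{equation}
Except in Theorem~2, we assume that
\begin{equation}\label{mon}
\lambda_0(t)\ge\lambda_1(t)\ge\cdots,\qquad 0=\mu_0(t)\le\mu_1(t)\le\cdots .
\end{equation}
The model of \cite{ZSKA}, with threshold $k\ge1$ and joining probability $\beta(t)\in[0,1]$, is the case
\begin{equation}\label{src}
\lambda_n=\lambda\ \ (n<k),\qquad \lambda_n=\lambda\beta\ \ (n\ge k),\qquad \mu_n=\mu\ \ (n\ge1).
\end{equation}

We write $Y(t)$ for the same queue without catastrophes. Its arrivals are dominated by a Poisson process of intensity $\lambda_0$, so its number of jumps on a bounded interval has all moments. Two copies of $Y$ can be run so that they jump together, in the same direction, at the largest possible rate. By \eqref{mon}, every other jump brings them closer. Thus \emph{this coupling preserves order and never increases the distance}.

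Let $0<\eps\le1/2$. An \emph{$\eps$-perturbation} of a chain with transition intensities $q_{ij}(t)$ is a chain with the same initial condition whose intensities satisfy
\begin{equation}\label{pert}
|\bar q_{ij}(t)-q_{ij}(t)|\le\eps\,q_{ij}(t),\qquad i\ne j .
\end{equation}
Its characteristics carry a bar. The errors may depend on the state and on time in any way, so a perturbation need not satisfy \eqref{mon}. If the intensities of all possible transitions lie between two positive constants, then \eqref{pert} is equivalent, up to those constants, to a bound on the absolute errors, as used in \cite{ZSKA}. We do not consider absolute errors in a vanishing intensity.

The norm $\|\cdot\|$ is the $l_1$-norm or the corresponding operator norm, and $\sd$ is the standard deviation. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For a distribution $\bp=(p_0,p_1,\dots)$ put
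\[
F_n=\sum_{i\le n}p_i,\qquad G_n=\sum_{i\ge n}p_i,\qquad H_n=\min(F_n,G_n).
\]
A state $m$ is a \emph{median} if $H_m\ge1/2$. The \emph{isoperimetric constant} $\kappa(\bp)\in[1,\infty]$ is the least $\kappa$ such that $H_n\le\kappa p_n$ for all $n$. Above a median $m$ we have $G_{n+1}=G_n-p_n\le(1-1/\kappa)G_n$, and a similar inequality holds below it. Hence
\begin{equation}\label{tail}
G_{m+1+i}\le\tfrac12(1-1/\kappa)^i,\qquad F_{m-1-i}\le\tfrac12(1-1/\kappa)^i,\qquad i\ge0 .
\end{equation}

\section{\textit{Bounds on the state probabilities}}

The variance of a distribution gives no upper bound on its isoperimetric constant. For the queue $Y$, however, the past values of the variance do.

\head{Theorem 1.} Let \eqref{mon} hold, let $Y(0)$ be nonrandom, and let $\sigma=\max_{s\le t}\sd Y(s)$. Then the distribution $\bp(s)$ of $Y(s)$ satisfies
\begin{equation}
\kappa(\bp(s))\le 80(1+\sigma),\qquad 0\le s\le t .
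\end{equation}

\head{Proof.} It is enough to consider $s=t$. If arrivals are blocked at a level $N$, the distributions and variances converge to those of $Y$ as $N\to\infty$, uniformly on $[0,t]$, by the Poisson domination. So we may assume that the states are $0,\dots,N$ and $\lambda_N=0$. Put $d=1+\sigma$.

\emph{Step 1: the dual process.} For $1\le n\le N$ define
\[
(\cL w)_n=\lambda_{n-1}(w_{n-1}-w_n)+\mu_n(w_{n+1}-w_n).
\]
The forward system gives $G_n'=\lambda_{n-1}p_{n-1}-\mu_np_n$, and
\begin{equation}\label{dual}
G_n'=(\cL G)_n,\qquad p_n'-(\cL p)_n=(\lambda_{n-1}-\lambda_n)p_n+(\mu_{n+1}-\mu_n)p_{n+1}\ge0 .
\end{equation}
We also need the quantities
\[
V_n=\sum_{i\le n}(1-G_i)^2+\sum_{i>n}G_i^2,\qquad \chi=\sum_ip_i^2 .
\]
The first is the ranked probability score used in forecasting. Dropping the squares shows that $0\le V_n\le E|Y-n|$.

By \eqref{mon}, $G_i'\ge\lambda_{n-1}p_{i-1}-\mu_np_i$ for $i\le n$, and the opposite inequality holds for $i>n$. Also $2\sum_iG_ip_{i-1}=1-\chi$ and $2\sum_iG_ip_i=1+\chi$. Therefore
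\begin{equation}\label{score}
\begin{aligned}
V_n'&\le2\sum_i(G_i-\mathbf 1_{i\le n})(\lambda_{n-1}p_{i-1}-\mu_np_i)\\
&=\lambda_{n-1}(2G_n-1-\chi)+\mu_n(1-2G_{n+1}-\chi)
=(\cL V)_n-(\lambda_{n-1}+\mu_n)\chi .
\end{aligned}
\end{equation}

Let $Z(v)$, $0\le v\le t$, be the chain on $\{0,\dots,N+1\}$ with generator $\cL(t-v)$, absorbed at $0$ and $N+1$. Put
\[
M(v)=G_{Z(v)}(t-v),\qquad S(v)=p_{Z(v)}(t-v).
\]
By \eqref{dual}, $M$ is a martingale, and $S$ is a supermartingale up to the time when $Z$ hits $0$. Since $Y(0)$ is nonrandom, $M(t)\in\{0,1\}$.

\emph{Step 2: the probability of a median.} Let $m$ be a median of $\bp(t)$ and put $\pi=p_m(t)$. We show that $\pi\ge1/(80d)$. We may assume that $\pi<\delta:=1/(32d)$. Start $Z$ at $m$, so that $|M(0)-1/2|\le\pi$. Let $\tau\le t$ be the first time when $|M-1/2|\ge1/4$ or $S\ge\delta$, and let $\nu$ be the number of jumps of $Z$ in $[0,\tau]$. Before $\tau$ the chain stays in $\{1,\dots,N\}$.

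By Chebyshev's inequality, at every time some set of at most $4d$ states has probability at least $3/4$. Hence $\chi\ge1/(8d)$. Since $M(\tau-)\in[1/4,3/4]$, the same inequality gives $|Z(\tau-)-EY(t-\tau)|\le2\sigma$. Thus $V_{Z(\tau)}(t-\tau)\le3\sigma+1\le 3d$. Dynkin's formula and \eqref{score} now yield
\[
E\nu\le24d^2 .
\]

An upward jump of $Z$ at time $v$ changes $M$ by $-S(v-)$, and a downward jump changes it by $S(v)$. So every jump of $M$ in $[0,\tau]$ has size at most $\delta$, except possibly a last one of size $S(\tau)$. Moreover, $ES(\tau)^2\le ES(\tau)\le\pi$. The quadratic variation of $M$ is the sum of its squared jumps, and hence
\[
E\big(M(\tau)-\tfrac12\big)^2\le\pi^2+24d^2\delta^2+\pi=\pi^2+\tfrac3{128}+\pi .
\]
On the other hand, $P(S(\tau)\ge\delta)\le32d\pi$, so the left side is at least $(1-32d\pi)/16$. It follows that $5/128\le(3+1/32)d\pi$, and $\pi\ge1/(80d)$. The same bound holds for every median at every earlier time.

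\emph{Step 3: the other states.} Suppose that $G_n(t)<1/2$, and start $Z$ at $n$. Let $\tau$ now be the first time when $M\ge1/2$. Then $P(\tau\le t)\ge P(M(t)=1)=G_n(t)$. On the event $\tau\le t$ we have
\[
G_{Z(\tau)}(t-\tau)\ge\tfrac12,\qquad G_{Z(\tau)+1}(t-\tau)\le M(\tau-)\le\tfrac12,
\]
so $Z(\tau)$ is a median of $\bp(t-\tau)$. By Step~2,
\[
p_n(t)\ge ES(\tau\wedge t)\ge G_n(t)/(80d).
\]
The case $F_n(t)<1/2$ follows by the reflection $n\mapsto N-n$, which preserves \eqref{mon}. All remaining states are medians.\done

The following consequence will be used for the lower bounds.

\head{Corollary 1.} In Theorem~1, suppose that $\sd Y(t)=\sigma\ge1$, and let $m$ be a median of $\bp(t)$. There is an integer $R\in[\sigma,C\sigma]$ such that the projection $f$ onto $[m-R,m+R]$ satisfies
\begin{equation}\label{spread}
E|f(Y(t))-x|\ge c_1R\qquad\text{for all real }x,
\end{equation}
where $c_1>0$ is an absolute constant.

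\head{Proof.} Put $\zeta=|Y(t)-m|$. By Theorem~1 and \eqref{tail}, $E\zeta^3\le C_1\sigma^3$ with an absolute $C_1\ge1$. Take $R=\lceil2C_1\sigma\rceil$. Since $E\zeta^2\ge\sigma^2$ and $\zeta^2\le R\min(\zeta,R)+\zeta^3/R$, we get $E\min(\zeta,R)\ge\sigma^2/(2R)\ge c_1R$. This is \eqref{spread} for $x=m$, and the median $m$ minimizes the left side.\done

\section{\textit{Perturbation bounds}}

\head{General birth-death processes.} We begin with a bound that involves only the distributions of the unperturbed process. Condition \eqref{mon} is not needed here.

\head{Theorem 2.} Consider a birth-death process on $\{0,1,\dots\}$ with locally integrable intensities and any initial distribution, and an $\eps$-perturbation of it, both nonexplosive. Suppose that $\kappa(\bp(s))\le\kappa$ for all $s\le t$, and that $\eps\kappa\le1/48$. Then
\begin{gather}
\|\bp(t)-\bar\bp(t)\|\le32\,\eps\kappa,\label{tv}\\
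\sum_n|G_n(t)-\bar G_n(t)|\le46\,\eps\kappa^2,\label{mean}\\
\left|\frac{\bar p_n(t)}{p_n(t)}-1\right|\le\left(\frac9{H_n(t)}\right)^{24\eps\kappa}-1\qquad\text{whenever }p_n(t)>0 .\label{entry}
\end{gather}
In particular, the means differ by at most $46\eps\kappa^2$.

\head{Proof.} Suppose first that there are finitely many states. Fix a set $A$ of states, and let $u_n(s)$ be the probability that the perturbed process, started from $n$ at time $s$, is in $A$ at time $t$. Then $u_n'=-\sum_{l\ne n}\bar q_{nl}(u_l-u_n)$. Differentiating $\sum_np_nu_n$, we obtain
\begin{equation}\label{duh}
\Big|\sum_{n\in A}\big(p_n(t)-\bar p_n(t)\big)\Big|\le\eps\int_0^tD(s)\,ds,\qquad
D=\sum_n\sum_{l=n\pm1}p_nq_{nl}|u_l-u_n| .
\end{equation}
We shall construct a bounded functional whose derivative dominates $D/(8\kappa)$.

\emph{Step 1: the functional.} Fix $\alpha\in[24\eps\kappa,1/2]$, and on $(0,1)^2$ put
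\[
W_0(x,y)=\max(x,y)^{-1-\alpha},\qquad W(x,y)=W_0(x,y)+W_0(1-x,1-y).
\]
These kernels are integrable, and
\[
h(x):=\int_0^1W_0(x,y)\,dy=\frac{(1+\alpha)x^{-\alpha}-1}{\alpha}.
\]
Let $\phi_s$ be the step function equal to $u_n(s)$ on $I_n=(F_{n-1}(s),F_n(s)]$. Define
\[
\Psi(s)=\frac12\int_0^1\!\!\int_0^1W(x,y)\,|\phi_s(x)-\phi_s(y)|\,dx\,dy .
\]
This function is continuous on $[0,t]$.

The support of $\bp(s)$ is an interval, because $\kappa<\infty$, and it can only grow with $s$. So $[0,t]$ splits into finitely many intervals on whose interiors the support is constant. There $\Psi$ is locally absolutely continuous. Also, the intensities $q_{nl}$, and hence $\bar q_{nl}$, of transitions out of the support vanish almost everywhere. We claim that
\begin{equation}\label{key}
\Psi'\ge D/(8\kappa)\qquad\text{almost everywhere}.
\end{equation}

\emph{Step 2: one transition.} Consider the part of $\Psi$ with kernel $W_0$. By the chain rule, its derivative is a sum over the transitions $n\to l=n\pm1$ inside the support. Fix one of them, and write
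\[
I_n=(a,b],\qquad \Delta=u_l-u_n,\qquad w(y)=\frac1{p_n}\int_a^bW_0(x,y)\,dx .
\]
Let $z\in\{a,b\}$ be the common endpoint of $I_n$ and $I_l$. The transition moves $z$ into $I_n$ at speed $p_nq_{nl}$, and it adds $-\bar q_{nl}\Delta$ to $u_n'$. Its contribution to the derivative is therefore
\[
p_nq_{nl}\int_0^1W_0(z,y)\big(|u_l-\phi_s(y)|-|u_n-\phi_s(y)|\big)\,dy
-p_n\bar q_{nl}\Delta\int_{I_n^c}w(y)\sgn(u_n-\phi_s(y))\,dy .
\]
The bracket in the first integral equals $|\Delta|$ on $I_n$. Elsewhere it is at least $\Delta\sgn(u_n-\phi_s(y))$, by convexity. So the contribution is at least $p_nq_{nl}|\Delta|\,(g-\eps g_1)$, where
\[
g=\int_{I_n}W_0(z,y)\,dy-\int_{I_n^c}|W_0(z,y)-w(y)|\,dy,\qquad g_1=\int_{I_n^c}w(y)\,dy .
\]
We show that
\begin{equation}\label{gain}
g\ge\frac{1-\alpha}2\,p_nb^{-1-\alpha},\qquad g_1\le h(b).
\end{equation}

For $y>b$ we have $W_0(z,y)=w(y)=y^{-1-\alpha}$. If $a=0$, then $z=b$ and \eqref{gain} follows at once. Let $a>0$. For $y<a$ we have $W_0(z,y)=z^{-1-\alpha}$ and $w(y)=w_*:=p_n^{-1}\int_a^bx^{-1-\alpha}dx$. We use the identity $\int_a^bx^{-2}dx=p_n/(ab)$ and the fact that $x^{1-\alpha}$ has derivative at least $(1-\alpha)b^{-\alpha}$ on $[a,b]$. If $z=b$, then
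\[
g=b^{-\alpha}-aw_*=\frac a{p_n}\int_a^b\frac{b^{1-\alpha}-x^{1-\alpha}}{x^2}\,dx
\ge\frac{(1-\alpha)a}{b^{\alpha}p_n}\int_a^b\frac{b-x}{x^2}\,dx .
\]
Both $b-x$ and $x^{-2}$ decrease, so the last integral is at least $p_n^2/(2ab)$. If $z=a$, then
\[
g=bw_*-a^{-\alpha}=\frac b{p_n}\int_a^b\frac{x^{1-\alpha}-a^{1-\alpha}}{x^2}\,dx
\ge\frac{(1-\alpha)b}{b^{\alpha}p_n}\cdot\frac{p_n^2}{2b^2}.
\]
This proves the first part of \eqref{gain}. The first computation also shows that $aw_*\le b^{-\alpha}$, so $g_1=aw_*+(b^{-\alpha}-1)/\alpha\le h(b)$.

Here $b=F_n$. For the reflected kernel the same bounds hold with $b=G_n$. Since $h(b)\le3b^{-\alpha}/(2\alpha)$, the total coefficient of $p_nq_{nl}|\Delta|$ is at least
\[
\frac14p_nH_n^{-1-\alpha}-\frac{3\eps}\alpha H_n^{-\alpha}
\ge H_n^{-\alpha}\Big(\frac1{4\kappa}-\frac1{8\kappa}\Big)\ge\frac1{8\kappa}.
\]
This proves \eqref{key}.

\emph{Step 3: the three bounds.} Let $B$ be the union of the intervals $I_n$, $n\in A$, at time $t$. By \eqref{duh} and \eqref{key},
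\begin{equation}\label{master}
\Big|\sum_{n\in A}\big(p_n(t)-\bar p_n(t)\big)\Big|\le8\eps\kappa\,\Psi(t)=8\eps\kappa\int_B\int_{B^c}W(x,y)\,dy\,dx .
\end{equation}
Take $\alpha=1/2$. The kernel $W$ is a mixture of indicators of squares $I\times I$, and $B\times B^c$ covers at most a quarter of each. Hence $\Psi(t)\le\frac14\iint W=2$, which gives \eqref{tv}. For $A=\{n,n+1,\dots\}$, direct integration gives
\[
\Psi(t)=2\big(\sqrt{G_n}+\sqrt{F_{n-1}}-1\big)\le2\sqrt{\min(G_n,F_{n-1})}.
\]
By \eqref{tail}, the last square roots sum to at most $2\sqrt2\,\kappa$, which gives \eqref{mean}.

Now take $\alpha=24\eps\kappa$ and $A=\{n\}$. Since $h$ decreases, its average over $(a,b]$ is at most its average over $(0,b]$. Thus
\[
\Psi(t)\le\int_{I_n}\big(h(x)+h(1-x)\big)\,dx\le\frac{2p_n}\alpha\Big(\frac{1+\alpha}{1-\alpha}H_n^{-\alpha}-1\Big).
\]
As $(1+\alpha)/(1-\alpha)\le9^\alpha$ on $[0,1/2]$, we obtain \eqref{entry} from \eqref{master}.

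\emph{Step 4: infinitely many states.} Merge the states $n\ge N$ into one state with death intensity $\mu_Np_N/G_N$, taken to be zero when $G_N=0$. The resulting finite process has distribution $(p_0,\dots,p_{N-1},G_N)$, whose isoperimetric constant is at most $\kappa$. Perturb it by using the intensities $\bar q_{nl}$ for $n<N$. This perturbation agrees with the given one until the level $N$ is reached. By nonexplosion, its distribution at time $t$ tends to $\bar\bp(t)$ as $N\to\infty$. The three bounds pass to the limit, the second by Fatou's lemma.\done

\head{The queue without catastrophes.} From now on \eqref{mon} is assumed. For $|\theta|\le1/2$, let $Y^\theta$ be the queue with intensities $(1+\theta)\lambda_n$ and $(1-\theta)\mu_n$, started from the same fixed state as $Y$. It also satisfies \eqref{mon}.

\head{Lemma 1.} Let $\theta<\theta'$, and let $f$ be bounded with $0\le f(n+1)-f(n)\le1$. Put $x=Ef(Y^{\theta'}(t))$ and $\Delta=x-Ef(Y^\theta(t))$. Then $\Delta\ge0$, so that $Y^\theta(t)$ is stochastically increasing in $\theta$, and
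\begin{equation}\label{resp}
E|f(Y^\theta(t))-x|\le\Delta+\sqrt{2\Delta/(\theta'-\theta)} .
\end{equation}

\head{Proof.} Let $u_n(s)=E[f(Y^{\theta'}(t))\mid Y^{\theta'}(s)=n]$. The coupling of Section~2 gives $0\le u_{n+1}-u_n\le1$. Put $g_n=\lambda_n(u_{n+1}-u_n)+\mu_n(u_n-u_{n-1})\ge0$. By the backward equation,
\[
f(Y^\theta(t))-x=\xi-(\theta'-\theta)\int_0^tg_{Y^\theta(s)}(s)\,ds,
\]
where $\xi$ is the compensated sum of the jumps of $u_{Y^\theta(s)}(s)$. Taking expectations gives $\Delta=(\theta'-\theta)E\int_0^tg\,ds\ge0$. The jumps have size at most one, so $E\xi^2\le\frac32E\int_0^tg\,ds$. This implies \eqref{resp}.\done

The same decomposition with $\theta=\theta'=0$ and $f(n)=\min(n,R)$, $R\to\infty$, shows that the variance of $Y(t)$ is at most the expected number of its jumps.

\head{Theorem 3.} Let \eqref{mon} hold, let $Y(0)$ be nonrandom, and let $0<T\le\infty$. Put
\[
\sigma=\sup_{t<T}\sd Y(t),\qquad \omega_Y(\eps)=\sup_{\bar Y}\,\sup_{t<T}\|\bp(t)-\bar\bp(t)\|,
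\]
where $\bar Y$ runs over all $\eps$-perturbations of $Y$. Then $\omega_Y(\eps)\le C\eps(1+\sigma)$. If $1<\sigma\le\infty$, then
\begin{equation}\label{two}
c\min\{1,\eps\sigma\}\le\omega_Y(\eps)\le C\min\{1,\eps\sigma\}.
\end{equation}
If $1<\sigma\le c/\eps$, then also
\begin{equation}\label{twomean}
c\,\eps\sigma^2\le\sup_{\bar Y}\,\sup_{t<T}|EY(t)-E\bar Y(t)|\le C\eps\sigma^2 .
\end{equation}
In particular, $\omega_Y(\eps)\to0$ as $\eps\to0$ if and only if $\sigma<\infty$.

\head{Proof.} If $80\eps(1+\sigma)\le1/48$, the upper bounds follow from Theorems~1 and~2. Otherwise we use $\omega_Y\le2$.

Let $\sigma>1$. The variance is continuous in time. So we can choose $t<T$ for which $\sigma_1:=\sd Y(t)$ equals $\max_{s\le t}\sd Y(s)$, is at least one, and is as close to $\sigma$ as we wish. Take $f$ and $R$ from Corollary~1, and apply Lemma~1 with $\theta=0$ and $\theta'=\eps$. We get $c_1R\le\Delta+\sqrt{2\Delta/\eps}$, and hence
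\[
\Delta\ge cR\min\{1,\eps\sigma_1\}.
\]
The differences $P(Y^\eps(t)\ge n)-P(Y(t)\ge n)$ are nonnegative, and $\Delta$ is the sum of $2R$ of them. Therefore $EY^\eps(t)-EY(t)\ge\Delta$, and
\begin{equation}\label{kolm}
P(Y^\eps(t)\ge n)-P(Y(t)\ge n)\ge c\min\{1,\eps\sigma_1\}\qquad\text{for some }n .
\end{equation}
Letting $\sigma_1\to\sigma$ proves both lower bounds.\done

\head{Corollary 2.} In the setting of Theorem~3, the joint distributions of $Y$ and of $\bar Y$ at any $d$ times $t_1<\dots<t_d<T$ differ in norm by at most $Cd\,\eps(1+\sigma)$.

\head{Proof.} Restart the queue from a state $n$ at time $s$, and couple it with $Y$. This shows that its standard deviation at later times is at most $\sigma+(E(Y(s)-n)^2)^{1/2}$. When $n$ has the distribution of $Y(s)$, the mean of this bound is at most $(1+\sqrt2)\sigma$. Now replace the $d$ transition kernels of $Y$ by the perturbed ones, starting from the last. By Theorem~3, each replacement changes the joint distribution by at most $C\eps(1+\sigma)$.\done

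\head{Catastrophes and repairs.} We return to $X(t)$. The repair intensity is arbitrary. We assume that the catastrophe intensities are \emph{comparable}, that is, for some constant $K\ge1$,
\begin{equation}\label{comp}
\gamma^*(t)\le\gamma_n(t)\le K\gamma^*(t)\quad\text{for all }n,t,\qquad\text{where }\gamma^*(t)=\inf_n\gamma_n(t).
\end{equation}
State-independent catastrophes correspond to $K=1$. Put $\Gamma(s,t)=\int_s^t\gamma^*(v)\,dv$. We do not assume that $\Gamma(0,\infty)=\infty$.

Fix a set $J\subset\{0,1,\dots\}$ of initial states, with $0\in J$. Let $\omega(\eps)$ be the supremum of $\|\bp(t)-\bar\bp(t)\|$ over all $s\le t$, all initial conditions $X(s)=j\in J$ and all $\eps$-perturbations of $X$. Here $\bp$ includes the repair state, and all four kinds of intensities may be perturbed. We call $X$ \emph{stable} if $\omega(\eps)\to0$ as $\eps\to0$. Define the nondecreasing function
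\[
\Sigma(a)=\sup\big\{\sd\big(Y(t)\mid Y(s)=j\big):\ j\in J,\ s\le t,\ \Gamma(s,t)\le a\big\}.
\]

\head{Theorem 4.} Let \eqref{mon} and \eqref{comp} hold. Then $X$ is stable if and only if $\Sigma(a)<\infty$ for every $a<\infty$. Moreover,
\begin{equation}\label{up}
\omega(\eps)\le C\int_0^\infty e^{-a}\min\big\{1,\ \eps\,(1+(K-1)a)^2(1+\Sigma(a))\big\}\,da .
\end{equation}
If $K=1$ and $\Sigma(a)>1$, then
\begin{equation}\label{low}
\omega(\eps)\ge c\,e^{-a}\min\{1,\eps\Sigma(a)\}.
\end{equation}

\head{Proof.} We generate catastrophes and repairs by three independent Poisson processes. The first has intensity $\gamma^*$, and its points always send the system to the repair state. The second has intensity $(K-1)\gamma^*$, and we call its points \emph{trials}. A trial carries an independent uniform mark, which makes it a catastrophe in state $n$ with probability $(\gamma_n-\gamma^*)/((K-1)\gamma^*)$. The third has intensity $\eta$, and its points end a repair if one is in progress.

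\emph{Step 1: errors in $\gamma_n$ and $\eta$.} Let $\tilde X$ have the intensities $\bar\lambda_n,\bar\mu_n,\gamma_n,\eta$. All copies of $\tilde X$ meet at a point of the first Poisson process. So its Cauchy operator from $v$ to $t$ contracts vectors with zero sum by the factor $e^{-\Gamma(v,t)}$, as in \cite[Theorem~1]{ZSKA}. Variation of constants gives
\[
\|\tilde\bp(t)-\bar\bp(t)\|\le2\eps\int_s^te^{-\Gamma(v,t)}\big(\eta\bar r+K\gamma^*\big)\,dv .
\]
The equation for $\bar r$ implies $\eta\bar r\le2\bar\eta\bar r\le-2\bar r'+3K\gamma^*$. Integration by parts gives $-\int_s^te^{-\Gamma(v,t)}\bar r'\,dv\le1$. Hence
\[
\|\tilde\bp(t)-\bar\bp(t)\|\le\min\{2,12K\eps\}.
\]
This is absorbed in \eqref{up}, because the integral there is at least $e^{-1}\min\{1,K\eps\}$.

\emph{Step 2: errors in $\lambda_n$ and $\mu_n$.} Use the same Poisson processes and marks for $X$ and $\tilde X$, and condition on them. Let $s_0$ be the last point of the first process in $(s,t]$, or $s_0=s$ if there is none. Put $a=\Gamma(s_0,t)$, and let $\nu$ be the number of trials in $(s_0,t]$. The two chains agree at time $s_0$, and each has at most $\nu+1$ working periods afterwards.

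Suppose that both begin a working period at the same time and in the same state, which belongs to $J$. Generate this period from fresh copies of $Y$ and $\bar Y$, coupled optimally at the remaining trials and at time $t$. By Corollary~2, these values disagree with probability at most $C(\nu+1)\eps(1+\Sigma(a))$. If they agree, then either the period ends at the same trial for both chains, or $X(t)=\tilde X(t)$. So the conditional probability that $X(t)\ne\tilde X(t)$ is at most
\[
\min\big\{1,\ C(\nu+1)^2\eps(1+\Sigma(a))\big\}.
\]
Given $s_0$, the variable $\nu$ is Poisson with mean $(K-1)a$, so the mean of $(\nu+1)^2$ is at most $2(1+(K-1)a)^2$. The variable $a$ is stochastically dominated by a standard exponential variable. This proves \eqref{up}. If $\Sigma$ is finite everywhere, stability follows by dominated convergence.

\emph{Step 3: the lower bound for $K=1$.} Take $s,t,j$ with $\Gamma(s,t)\le a$. Perturb only the arrivals and departures, as in $Y^\eps$. The catastrophe and repair times do not depend on the queue length. Conditionally on them, $P(\bar X(t)\ge n)-P(X(t)\ge n)\ge0$ by Lemma~1. With probability at least $e^{-a}$ there is no catastrophe, and then this difference is the one in \eqref{kolm}. Choosing $s,t,j$ as in the proof of Theorem~3 gives \eqref{low}.

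\emph{Step 4: necessity for every $K$.} Let $\Sigma(a)=\infty$, and fix $\eps$. We can choose $s,t,j$ with $\Gamma(s,t)\le a$ so that Corollary~1 applies with arbitrarily large $R$. The symbols $o(\cdot)$ below refer to $R\to\infty$.

Divide $[-\eps,0]$ into $R$ equal parts. The range of $f$ has length at most $2R$, so on one part $[\theta,\theta']$ the increment $\Delta$ of Lemma~1 is at most $2$. Therefore
\[
E|f(Y^\theta(t))-x|\le2+2\sqrt{R/\eps}=o(R).
\]
Since $Y(t)$ stochastically dominates $Y^\theta(t)$, we also have $E(x-f(Y(t)))^+=o(R)$. By \eqref{spread}, $E(f(Y(t))-x)^+\ge c_1R-o(R)$. Put $A=\{n:f(n)>x+c_1R/2\}$. As $f-x\le2R$, we conclude that
\[
P(Y(t)\in A)\ge c_1/4-o(1),\qquad P(Y^\theta(t)\in A)=o(1).
\]

Let $\bar X$ have the arrivals and departures of $Y^\theta$. With the repair state placed below $0$, the coupling keeps $\bar X$ below $Y^\theta$. Since $A$ is an increasing set, $P(\bar X(t)\in A)=o(1)$. On the other hand, \eqref{comp} gives $P(X(t)\in A)\ge e^{-Ka}P(Y(t)\in A)$. Thus $\omega(\eps)\ge c_1e^{-Ka}/4$ for every $\eps$, and $X$ is not stable.\done

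\head{Remark.} For $K=1$, put $w=\sup_ae^{-a}\min\{1,\eps(1+\Sigma(a))\}$. Then \eqref{up} and \eqref{low} give $cw\le\eps+\omega(\eps)\le Cw\log(e/w)$. We do not remove this logarithmic gap for general $J$. It disappears when $J$ contains all queue lengths, which is the setting of the uniform operator topology.

\head{Theorem 5.} Let \eqref{mon} and \eqref{comp} hold, and let $J=\{0,1,2,\dots\}$. Then
\begin{equation}\label{unif}
c_K\min\{1,\eps(1+\Sigma(1))\}\le\eps+\omega(\eps)\le C_K\min\{1,\eps(1+\Sigma(1))\},
\end{equation}
where the positive constants depend only on $K$.

\head{Proof.} By the coupling, $E[Y(t)\mid Y(v)=n]$ is a $1$-Lipschitz function of $n$. The conditional variance formula then gives $\Sigma(a+1)^2\le\Sigma(a)^2+\Sigma(1)^2$. Hence $\Sigma(a)\le\sqrt{a+1}\,\Sigma(1)$, and the upper bound follows from \eqref{up}.

For the lower bound we may assume that $\Sigma(1)>1$. Perturb only the arrivals and departures. Let $U(t,s)$ be the Cauchy operator of $X$, and let $U_0(t,s)$ be the one obtained by setting all $\gamma_n=0$. A start in the repair state is a mixture of later starts at $0$, so $\|U-\bar U\|\le\omega(\eps)$. We have
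\[
U_0(t,s)=U(t,s)-\int_s^tU(t,v)Q(v)U_0(v,s)\,dv,
\]
where $Q$ is the catastrophe part of the transposed intensity matrix, and $\|Q\|\le2K\gamma^*$. The perturbed operators satisfy the same identity with the same $Q$. Subtracting and applying Gronwall's inequality, we get
\[
\|U_0(t,s)-\bar U_0(t,s)\|\le(1+2K)e^{2K}\omega(\eps)\qquad\text{if }\Gamma(s,t)\le1 .
\]
By \eqref{two}, the supremum of the left side over these intervals and perturbations is at least $c\min\{1,\eps\Sigma(1)\}$.\done

\head{Corollary 3.} Consider the model \eqref{src} with \eqref{comp} and $J=\{0,1,2,\dots\}$. Put
\[
\Lambda=\sup\Big\{\int_s^t\big(\lambda(v)\beta(v)+\mu(v)\big)\,dv:\ s\le t,\ \Gamma(s,t)\le1\Big\}.
\]
Then $\sqrt\Lambda\le\Sigma(1)\le\sqrt\Lambda+k/2$. In particular, the queue is stable uniformly in the initial state if and only if $\Lambda<\infty$.

\head{Proof.} As the initial state $j$ tends to infinity, $Y(t)-j$ converges in distribution to a difference of independent Poisson variables, with variance $\int_s^t(\lambda\beta+\mu)$. This gives the lower bound.

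Let $Y_0$ be the queue with arrival intensity $\lambda\beta$ in every state and service intensity $\mu$, started from $j$. We obtain $Y$ by adding arrivals that occur only below the level $k$, so $Y_0\le Y\le Y_0+k$. Hence $\sd Y(t)\le\sd Y_0(t)+k/2$. By the observation after Lemma~1, the variance of $Y_0(t)$ is at most $\int_s^t(\lambda\beta+\mu)$.\done

\head{Remark.} Theorem~4 of \cite{ZSKA} assumes that the total intensities are at most $L$ and that $e^{-\Gamma(s,t)}\le Ne^{-b(t-s)}$ for some $N,b>0$. It allows incomparable catastrophes and gives a bound proportional to $L/b$. Under these assumptions $\Lambda\le L(1+\log N)/b$. So for relative errors and comparable catastrophes, with $k$ fixed, the dependence on $L/b$ is at most a square root.

\section{\textit{Examples}}

All three examples concern the model \eqref{src}, started empty.

\head{Example 1.} Let \eqref{comp} hold and let $J=\{0\}$. If $\beta=0$, then $\Sigma(a)\le k/2$, and \eqref{up} gives
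\[
\omega(\eps)\le CK^2k\,\eps
\]
for all functions $\lambda,\mu,\gamma^*,\eta$. This is a nonstationary counterpart of O'Cinneide's bound.

Now let $\beta$ be arbitrary, and suppose that $\int_s^t(\lambda-\rho\mu)\le b$ for all $s\le t$, where $0\le\rho<1$. We compare $Y$ with the queue without balking and use the reflection formula. It shows that $Y(t)$ is stochastically dominated by $\sup_{x\ge0}\big(\Pi_1(b+\rho x)-\Pi_2(x)\big)$, where $\Pi_1,\Pi_2$ are independent standard Poisson processes. This supremum is the sum of a Poisson variable with mean $b$ and a geometric variable with ratio $\rho$. Hence
\[
\omega(\eps)\le CK^2\Big(b+\frac1{1-\rho}\Big)\eps,
\]
however rare the catastrophes and however slow the repairs. By Theorem~3, the order $(1-\rho)^{-1}$ is attained for small $\eps$ by the ordinary $M/M/1$ queue as $\rho\to1$. The relaxation time of that queue has the larger order $(1-\rho)^{-2}$.

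\head{Example 2.} Let the server fail only when it is idle, so that $\gamma_n=0$ for $n\ge1$. Then \eqref{comp} does not hold, but $X$ is a birth-death process with the repair state placed below $0$, and Theorem~2 applies.

Relations \eqref{dual} remain true for $n\ge1$. Start the dual chain at $n\ge1$, and stop it at the time $\tau$ when it hits $0$. Since $G_i(0)=0$ for $i\ge1$, we get $G_n(t)\le P(\tau\le t)$ and $p_n(t)\ge P(\tau\le t)\inf_sp_0(s)$. Therefore
\[
\kappa(\bp(t))\le1/\inf_sp_0(s).
\]

The second example of \cite{ZSKA} has $\eta=3+\sin2\pi t$, $\gamma_0=2+0.5\cos2\pi t$, $\lambda=1+\sin2\pi t$ and $\mu=5+\cos2\pi t$. Comparison with the $M/M/1$ queue of load $1/2$ gives $G_1\le1/2$. Thus $p_0'\ge-4.5p_0+2(1/2-p_0)$, so $p_0\ge2/13$ and $\kappa\le6.5$. For $\eps\le1/312$ and all $t\ge0$, we obtain $\|\bp(t)-\bar\bp(t)\|\le208\,\eps$, and the means differ by at most $1944\,\eps$.

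\head{Example 3.} Finally, we show that the assumptions cannot simply be dropped. Let $k=1$, $\beta=\mu=0$ and $\gamma_n=0$ for $n\ge1$. Only three states are visited, and state $1$ is absorbing. Take $h_i=h/(i\log^2(i+1))$, with $h>0$ so small that $\sum_{i\ge1}h_i\le1/2$.

Divide time into cycles. In the $i$th cycle, first $\gamma_0=1$ for a time $\log(1/h_i)$, then $\lambda=1$ for unit time, and then $\eta=1$ for unit time. In each phase the other intensities vanish. The probability of absorption in the $i$th cycle is at most $h_i$, so $p_1(t)\le1/2$ for all $t$.

Replace $\gamma_0$ by $(1-\eps)\gamma_0$. The conditional probability of absorption in the $i$th cycle becomes at least $(1-e^{-1})^2h_i^{1-\eps}$. These numbers have an infinite sum, so $\bar p_1(t)\to1$ for every $\eps>0$. Thus the system is unstable although $\Sigma\le1/2$, and Theorem~4 is false without \eqref{comp}. The same chain is a three-state birth-death process with bounded variance, so Theorem~3 is false without \eqref{mon}.

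\end{document}
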